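# Learning Coalition-Based Interactions One Variable at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Adiga et al. (2020) showed that a monotone DNF function whose terms partition its $q$ inputs can be learned with $q(1+\lceil\log q\rceil)$ adaptive membership queries. We prove this theorem by a short induction on $q$. One binary search locates a variable that can be erased from the function and later put back without further queries. The proof needs no procedure for finding a term and no loop invariant, and it gives the slightly smaller bound $q\lceil\log q\rceil$.

## 1 Introduction

**Motivation.** An agent in a social network may respond to groups of neighbors rather than to individuals. Adiga et al. (2020) model this by dividing the agent's inputs into disjoint coalitions; the agent becomes active when all members of some coalition are active. They call the resulting functions **partitioned monotone DNF** (PM-DNF) functions. Their main result on active learning (their Theorem 2) is that $q(1+\lceil\log q\rceil)$ adaptive membership queries identify any such function with $q$ inputs.

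Their algorithm has an outer loop over coalitions and an inner loop over the members of a coalition. It uses two different binary searches, and it records which variables are allocated, primary, secondary or identified members of the current coalition.

It would be simpler to erase one variable, learn the smaller function, and put the variable back. The obstacle is the last step: for an arbitrary variable, it can cost $q-2$ queries (Example 2). We observe that one variable can always be put back for free, namely the last variable of the coalition that ends first. If anything is left of that coalition after the erasure, it still ends first.

**Summary of results.**

1. *A short proof of the upper bound.* We prove by a single induction that $q\lceil\log q\rceil$ queries suffice (Theorem 2). The algorithm is deterministic, runs in polynomial time, and is not told the number or sizes of the coalitions.
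2. *The accompanying bounds.* For completeness, we prove the $\Omega(q\log q)$ lower bound and the bound for a whole network (Theorems 1 and 3). Both results, and the decision tree and coloring ideas behind them, are taken from (Adiga et al. 2020).

Our proofs use no outside results. We do not treat the PAC model.

**Related work.** PM-DNF functions are monotone read-once formulas, so they can be learned with polynomially many membership queries (Angluin, Hellerstein, and Karpinski 1993). They can also be viewed as hidden hypermatchings, for which Balkanski, Hanguir, and Wang (2022) give algorithms with few rounds. Chakrabarty and Liao (2024) study the related problem of learning a partition matroid, which they solve by first constructing a basis and two sets of representatives.

Apart from (Adiga et al. 2020), the closest work concerns finding one term of a monotone DNF. Angluin and Chen (2006) do this by repeatedly locating a variable through binary search and holding it at 1. Related procedures appear in (Abasi, Bshouty, and Mazzawi 2014) and (D'yachkov et al. 2016). The shortest route we know from this literature to an $O(q\log q)$ bound is to run such a procedure, set the term found to 0, and repeat. That route, like the original proof, has two levels. An inner argument shows that a growing set of variables stays inside a term and eventually equals it, and an outer argument runs through the terms.

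We borrow from these works both the binary search and the device of fixing the variable it finds. Indeed, when our recursion is unrolled, its queries closely resemble those of Adiga et al., with the variable order reversed. Our contribution is the rule for putting a variable back, which we have not seen used for this problem. It removes the inner argument: no partially discovered term has to be stored or reasoned about, and the induction hypothesis is just the query bound for one variable fewer.

## 2 Definitions and Problem Formulation

**Partitioned monotone DNF functions.** Let $X=\{x_1,\ldots,x_q\}$, with $q\ge1$, be a set of Boolean variables ordered by index. For $S\subseteq X$, we write $f(S)$ for the value of $f$ when exactly the variables in $S$ are 1. Logarithms are to base 2.

**Definition 1.** A function $f$ is a **PM-DNF** function if $X$ has a partition into nonempty **blocks** such that $f(S)=1$ iff $S$ contains a block. The **leading block** of $f$ is the block whose last variable comes earliest.

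The blocks are the minimal sets $S$ with $f(S)=1$, so the function and the partition determine each other.

**Active query model.** A **membership query** submits a set $S$ and receives $f(S)$. Queries are **adaptive**: each may depend on the earlier answers. To learn $f$ is to output its partition.

**Networked systems.** A **PM-DNF-SyDS** consists of a known undirected graph $G$ and, at each node $v$, an unknown PM-DNF function $f_v$ of the states of $v$ and its neighbors. A **successor query** assigns a Boolean state to every node and receives the value of every $f_v$. We write $\Delta$ for the maximum degree of $G$. We write $\chi(G^2)$ for the least number of colors in a node coloring that gives different colors to any two nodes at distance 1 or 2.

## 3 Bounds Under the Active Query Model

**Lower bound.** We first recall why the order $q\log q$ cannot be improved.

**Theorem 1.** *A deterministic algorithm that learns all PM-DNF functions with $q$ inputs makes $\Omega(q\log q)$ membership queries in the worst case.*

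**Proof.** Let $k=\lceil q/2\rceil$. Placing $x_1,\ldots,x_k$ in different blocks and distributing the other variables among these blocks gives $k^{q-k}$ distinct functions. A binary decision tree that tells them apart has depth at least $(q-k)\log k$. ■

**Upper bound: Erasing one variable.** We show by induction on $q$ that a PM-DNF function $f$ with $q$ inputs can be learned with at most

$$T(q)=\sum_{i=2}^{q}\bigl(1+\lceil\log i\rceil\bigr)$$

queries. For $q=1$ there is only one function. For $q\ge2$, let $B$ be the leading block of $f$, and let $x_j$ be its last variable.

1. *Find $x_j$.* We have $f(\{x_1,\ldots,x_i\})=1$ iff $i\ge j$, so binary search finds $j$ with at most $\lceil\log q\rceil$ queries. One more query, $f(\{x_j\})$, tells us whether $B=\{x_j\}$.

2. *Erase it.* Fix $x_j$ to 0 if $B=\{x_j\}$, and to 1 otherwise. This deletes the block $\{x_j\}$ in the first case and shortens $B$ to $B\setminus\{x_j\}$ in the second. Either way, we get a PM-DNF function $g$ of the other $q-1$ variables. A query to $g$ is a query to $f$, so by induction we learn $g$ with at most $T(q-1)$ queries.

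3. *Put it back.* In the first case, add $\{x_j\}$ as a new block. In the second, add $x_j$ to the leading block of $g$. That block is $B\setminus\{x_j\}$, since erasing $x_j$ made $B$ end even earlier and changed no other block.

We have learned $f$ with at most $T(q-1)+1+\lceil\log q\rceil=T(q)$ queries, which completes the induction. Since $T(q)\le q(1+\lceil\log q\rceil)$, this proves the theorem of Adiga et al.

The smaller bound comes from evaluating the sum. Let $L=\lceil\log q\rceil$. For each integer $t$ with $0\le t<L$, exactly $q-2^t$ of the integers $i\in\{2,\ldots,q\}$ satisfy $\lceil\log i\rceil>t$. Hence

$$T(q)=(q-1)+\sum_{t=0}^{L-1}(q-2^t)=qL+q-2^L\le qL.$$

We have proved the following.

**Theorem 2.** *A deterministic algorithm learns every PM-DNF function with $q$ inputs from at most $q\lceil\log q\rceil$ adaptive membership queries.* ■

**Example 1.** For $f=x_1x_5+x_2x_4+x_3$, the successive erasures are

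$$x_1x_5+x_2x_4+x_3\ \xrightarrow{x_3=0}\ x_1x_5+x_2x_4\ \xrightarrow{x_4=1}\ x_1x_5+x_2\ \xrightarrow{x_2=0}\ x_1x_5\ \xrightarrow{x_5=1}\ x_1.$$

The learner sees only the labels on the arrows, and rebuilds the functions from right to left. A variable fixed to 0 starts a new block, and a variable fixed to 1 joins the leading block.

**Example 2.** The choice of variable matters. Suppose we know only that fixing $x_q=1$ gives $g=x_1+\cdots+x_{q-1}$. There are $q-1$ candidates for $f$, one for each possible partner $x_i$ of $x_q$. The $i$th candidate differs from $g$, viewed as a function of all $q$ variables, only at the set $\{x_i\}$. Thus each answer that agrees with $g$ excludes at most one candidate, and putting $x_q$ back takes $q-2$ queries in the worst case.

**Inferring all local functions.** Copies of the algorithm can run side by side at nodes that share no inputs.

**Theorem 3.** *All local functions of a PM-DNF-SyDS can be learned with at most $\chi(G^2)\,(\Delta+1)\lceil\log(\Delta+1)\rceil$ successor queries.*

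**Proof.** Take a coloring with $\chi(G^2)$ colors as in Section 2. Nodes of the same color have disjoint closed neighborhoods. So one successor query can carry the next membership query for every node of that color. Each local function has at most $\Delta+1$ inputs, so by Theorem 2 each color needs at most $(\Delta+1)\lceil\log(\Delta+1)\rceil$ successor queries. ■

## 4 Future Work

Adiga et al. (2020) ask about functions that take the value 1 when at least $k\ge2$ coalitions are unanimous. For these, our binary search finds the last variable of the $k$th block to end. Once that variable is erased, its block may be any of the first $k$ to end, so Step 3 no longer applies as stated. We leave open whether an equally short induction handles this class.
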